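# Lower bounds on the working set in ℓ₁-penalty infeasible constraint-reduced interior-point methods

Claude

*Autonomous unpublished manuscript*

Constraint-reduced interior-point methods solve a linear program with $m$ variables and $n\gg m$ inequality constraints by building each Newton system from a small working set. He and Tits extended them to infeasible starting points by means of an exact $\ell_1$ or $\ell_\infty$ penalty function.

We show that the $\ell_1$ version of their framework permits no constraint reduction in the worst case. For every $n\ge2$ there is a strictly feasible, nondegenerate problem in one variable on which no algorithm in the framework, started from their initial point, approaches feasibility if it omits even one constraint at every iteration. We also give a lower bound for each strictly feasible, nondegenerate problem, valid for suitable starting points once the objective is scaled up. On Gaussian problems with $m\log n=o(n)$, it is $(\frac12-o(1))n$ with high probability.

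For affine scaling with the most-active rule, a large penalty parameter is no remedy. On unscaled Gaussian problems with $m$ fixed and $n$ large, that method jams from an open set of starting points, for every working-set size up to $(\frac12-\epsilon)n$ and every large enough penalty parameter. The fraction $\frac12$ is sharp: the same method converges globally with $(\frac12+o(1))n$ constraints, whereas $m+1$ suffice for its $\ell_\infty$ version. Except for the one-variable example, the lower bounds assume that the growth threshold $\gamma_1$ in the penalty update exceeds 1, as it does in the published implementation.

**Keywords:** constraint reduction; exact penalty function; interior-point methods; linear programming; lower bounds; jamming

**AMS Subject Classification:** 90C51; 90C05; 65K05

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have full row rank and let $b\ne0$. We study the pair of linear programs

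$$\min\ c^Tx\quad\text{s.t. } Ax=b,\ x\ge0, \tag{P}$$

$$\max\ b^Ty\quad\text{s.t. } A^Ty\le c. \tag{D}$$

A constraint-reduced interior-point method computes its direction from a working set $Q$ of constraints of (D). Forming the normal matrix then costs about $|Q|m^2$ operations instead of $nm^2$. From a strictly feasible start, and under nondegeneracy assumptions, working sets of size independent of $n$ suffice for global convergence [12,14].

He and Tits [3] (see also [2]) allowed infeasible starts by applying such methods to the relaxation

$$\max\ f_\rho(y,z):=b^Ty-\rho e^Tz\quad\text{s.t. } s:=c-A^Ty+z\ge0,\ z\ge0, \tag{$D_\rho$}$$

whose primal is

$$\min\ c^Tx\quad\text{s.t. } Ax=b,\ x+u=\rho e,\ x,u\ge0. \tag{$P_\rho$}$$

Their framework, IrPDIP, adjusts $\rho$ automatically. Under strict feasibility, they proved that $\rho$ changes finitely often whatever the working sets, provided these have full rank. For a predictor–corrector member, IrMPC, their Theorem 4.3 asserts convergence to a solution on nondegenerate problems. An $\ell_\infty$ version is treated in parallel. Laiu and Tits [7] later extended the approach to convex quadratic programs and to general base iterations.

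At a stationary point of $(D_\rho)$, every constraint that $y$ violates is active. This is implicit in Assumption 3 of [7]. It is also familiar from support vector machines, where the number of support vectors can grow linearly with the sample [9] and where constraint reduction was studied in [5]. Known sufficient conditions for convergence require the working set to capture the constraints active in the limit [6]. They leave open whether an algorithm could use small working sets and simply avoid such points. We know of no earlier lower bound on this question. Earlier failures of interior-point methods rely on degeneracy [8] or nonconvexity [13], and neither is present here.

We prove that large working sets cannot be avoided, for two independent reasons.

The first applies to every algorithm in the $\ell_1$ framework, regardless of how it selects directions, steps, multipliers and working sets. Monotonicity confines the iterates to a region where the test for increasing $\rho$ cannot succeed with a small working set. This yields a lower bound for each nondegenerate, strictly feasible problem, after scaling of $b$ and for suitable starts (Theorem 3.2). It also yields problems on which the initialization of [3] forces arbitrarily many unreduced iterations (Theorem 3.4).

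In particular, Theorem 4.3 of [3] does not hold for the $\ell_1$ implementation of [3, Section 5] with a fixed $|Q|<n$. That theorem states no explicit condition on $|Q|$, but its proof invokes [14], where the working set must capture all constraints active in the limit.

The second reason is a jamming phenomenon for affine scaling with the most-active rule. It persists when $\rho$ is far above the exactness threshold (Theorem 4.3). On the random problems tested in [3], both obstructions extend to about $n/2$ constraints, and we prove a matching upper bound (Theorem 5.2).

Section 2 recalls the framework, and Section 3 proves the bounds that hold for all its members. Section 4 treats affine scaling, Section 5 treats random problems, and Section 6 concludes.

We follow the notation of [3]. Thus $\mathbf n=\{1,\dots,n\}$, $e$ is the vector of ones, $a^i$ is column $i$ of $A$, superscripts select components or columns, and $S=\operatorname{diag}(s)$, $Z=\operatorname{diag}(z)$. Norms are Euclidean unless stated otherwise. We call (P)–(D) *regular* if both problems are strictly feasible and $\{a^i:(a^i)^Ty=c^i\}$ is linearly independent for every $y\in\mathbb R^m$. These are the hypotheses of [3, Theorem 4.3]. We say that $A$ is in *general position* if any $m$ of its columns are independent. Finally,

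$$h:=\max_{d\in\mathbb R^m}\ |\{i:(a^i)^Td>0\}|.$$

## 2. The framework

The following is an equivalent statement of the iteration in [3].

**Iteration IrPDIP**

*Parameters:* $\theta\in(0,1)$, $\sigma>1$, and $\tau,\alpha,\chi,\gamma_1,\dots,\gamma_4>0$.

*Data:* $(y,z)$ with $s,z>0$; $x,u>0$; $\rho>0$; $Q\subseteq\mathbf n$ with $A^Q$ of full row rank.

*Step 1.* Compute $\Delta_a=[\Delta y_a;\Delta z_a]$, $\tilde x$ and $\tilde u$, with $\Delta s_a:=\Delta z_a-A^T\Delta y_a$, from

$$A\tilde x=b,\qquad \tilde x+\tilde u=\rho e,\qquad \tilde x^i=0\quad(i\notin Q), \tag{1}$$

$$s^i\tilde x^i=-x^i\Delta s_a^i\quad(i\in Q),\qquad z^i\tilde u^i=-u^i\Delta z_a^i\quad(i\in\mathbf n). \tag{2}$$

*Step 2.* Take any $\Delta$ with $f_\rho(\Delta)\ge\theta f_\rho(\Delta_a)$ and $\|\Delta\|\le\tau\|\Delta_a\|$. Set $[y_+;z_+]=[y;z]+t\Delta$, with any $t\in(0,1]$ that keeps $s_+,z_+>0$.

*Step 3.* Take any new working set of full rank, and any $x_+,u_+>0$ such that, in some fixed norm,

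$$\|[x_+;u_+]\|\le\max\{\|[x;u]\|,\ \alpha\|[\tilde x;\tilde u]\|,\ \chi\}. \tag{3}$$

*Step 4.* Set $\rho_+=\sigma\rho$ if

$$\|z_+\|\ge\gamma_1\|z_0\|\rho/\rho_0, \tag{4}$$

or if all of the following hold:

$$\text{(i) }\|\Delta_a\|\le\gamma_2/\rho,\qquad\text{(ii) }\tilde x^Q\ge-\gamma_3e,\qquad\text{(iii) }\tilde u^Q\not\ge\gamma_4e. \tag{5}$$

Otherwise set $\rho_+=\rho$.

A *run* is any sequence of such iterations, indexed by $k$. By (1) and (2), $f_\rho(\Delta_a)=-\tilde x^T\Delta s_a-\tilde u^T\Delta z_a>0$. Every run therefore satisfies

$$f_{\rho_k}(y_{k+1},z_{k+1})\ge f_{\rho_k}(y_k,z_k). \tag{6}$$

The next lemma is [3, Lemma 3.3 and (45)–(46)], with the dependence of the constant made explicit.

**Lemma 2.1.** *For each $\Theta>0$ there is a $\Gamma$, depending only on $A$, $\Theta$ and the parameters, with the following property. In every run with $\max\{\|b\|,\chi,\|[x_0;u_0]\|\}\le\Theta\rho_0$, we have $\|[\tilde x_k;\tilde u_k;x_k;u_k]\|\le\Gamma\rho_k$ for all $k$. Moreover, whenever (5)(i) holds,*

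$$\|S_k\tilde x_k\|_1+\|Z_k\tilde u_k\|_1\le\Gamma. \tag{7}$$

*Proof.* Let $G$ have columns $[a^i;-e_i]$, $i\in Q$, and $[0;-e_i]$, $i\in\mathbf n$, where the $e_i$ are the coordinate vectors. Then $G$ has full row rank, and (1)–(2) give

$$[\tilde x^Q;\tilde u]=DG^T(GDG^T)^{-1}[b;-\rho e]$$

for a positive diagonal $D$. For fixed $G$, the matrix $DG^T(GDG^T)^{-1}$ is bounded uniformly over all such $D$ [10]. There are finitely many $Q$, so $\|[\tilde x_k;\tilde u_k]\|/\rho_k$ is bounded in terms of $A$ and $\Theta$. Since $\rho_k$ is nondecreasing, induction on (3) bounds $\|[x_k;u_k]\|/\rho_k$. Inserting this bound and (5)(i) into (2) gives (7). ∎

## 3. Lower bounds for every algorithm in the framework

### 3.1 A bound for each regular problem

Let $\rho_{\min}:=\min\{\|x\|_\infty:Ax=b,\ x\ge0\}>0$. For $\rho>\rho_{\min}$, let $v_\rho$ be the common optimal value of $(P_\rho)$ and $(D_\rho)$, and put

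$$\mathcal L_\eta:=\{(y,z):s\ge0,\ z\ge0,\ f_\rho(y,z)\ge v_\rho-\eta\}.$$

**Lemma 3.1.** *Let (P)–(D) be regular and $\rho>\rho_{\min}$. Then each $\mathcal L_\eta$ is compact and $(P_\rho)$ has a unique solution $x_\rho$. There is a $\kappa>0$ such that, for all $(y,z)\in\mathcal L_1$ and all $x\in\mathbb R^n$,*

$$\kappa\|x-x_\rho\|_\infty\le\|Ax-b\|_1+\|Sx\|_1+\|Z(\rho e-x)\|_1+v_\rho-f_\rho(y,z). \tag{8}$$

*Proof.* If $Ax=b$, then

$$c^Tx-f_\rho(y,z)=x^Ts+(\rho e-x)^Tz. \tag{9}$$

A suitable convex combination of a strictly feasible point of (P) and a point attaining $\rho_{\min}$ satisfies $0<x<\rho e$. With this $x$, (9) bounds $s$ and $z$ on $\mathcal L_\eta$, and hence also $y$.

At any feasible $(y,z)$, the map $x\mapsto(Ax,Sx,Zx)$ is injective. Indeed, a vector in its kernel is supported on indices with $s^i=z^i=0$, and by regularity the corresponding columns are independent. Compactness now gives $\kappa>0$ with

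$$\kappa\|x\|_\infty\le\|Ax\|_1+\|Sx\|_1+\|Zx\|_1\quad\text{for all $x$ and all }(y,z)\in\mathcal L_1.$$

Apply this to $x-x_\rho$, where $x_\rho$ is any solution of $(P_\rho)$. By (9), $\|Sx_\rho\|_1+\|Z(\rho e-x_\rho)\|_1=v_\rho-f_\rho(y,z)$, so (8) follows from the triangle inequality. If $x$ and $(y,z)$ are both optimal, the right side of (8) vanishes. This proves uniqueness. ∎

**Theorem 3.2.** *Let (P)–(D) be regular and $\gamma_1>1$. Let $\rho>\rho_{\min}$ satisfy $p:=|\operatorname{supp}x_\rho|>m$. There exist $\delta>0$ and a nonempty open set $\mathcal U$ of strictly feasible points of $(D_\rho)$ such that the following holds for each $\Theta>0$ and all sufficiently large $\lambda$.*

*Consider any run on the data $(A,\lambda b,c)$ with*

$$\rho_0=\lambda\rho,\qquad (y_0,z_0)\in\mathcal U,\qquad \|[x_0;u_0]\|\le\Theta\rho_0.$$

*Suppose no working set contains $\operatorname{supp}x_\rho$, as is the case if $|Q_k|<p$ for all $k$. Then $\rho_k=\rho_0$ for all $k$, and every $y_k$ violates at least $p-m$ constraints of (D) by at least $\delta$.*

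*Proof.* At a point of $\mathcal L_0$, complementarity gives $(a^i)^Ty-c^i=z^i\ge0$ for $i\in\operatorname{supp}x_\rho$. At most $m$ of these numbers vanish. Hence the $(p-m)$th largest entry of $A^Ty-c$ is at least some $2\delta>0$ on the compact set $\mathcal L_0$. In particular, $\zeta:=\max_{\mathcal L_0}\|z\|>0$.

Let $\mu$ be the smallest positive entry of $x_\rho$. The compact sets $\mathcal L_\eta$ decrease to $\mathcal L_0$ as $\eta\downarrow0$. We can therefore fix $0<\eta\le\min\{1,\kappa\mu/2\}$ such that, on $\mathcal L_\eta$, we have $\|z\|<\sqrt{\gamma_1}\,\zeta$ and at least $p-m$ constraints are violated by at least $\delta$. Set

$$\mathcal U:=\{(y,z):s>0,\ z>0,\ f_\rho(y,z)>v_\rho-\eta,\ \|z\|>\zeta/\sqrt{\gamma_1}\}.$$

If $(y,z)\in\mathcal L_0$ attains $\zeta$, then $(y,z+\epsilon e)\in\mathcal U$ for small $\epsilon>0$, so $\mathcal U$ is nonempty.

Apply Lemma 2.1 with $\max\{\Theta,\|b\|/\rho,\chi/\rho\}$ in place of $\Theta$. The resulting $\Gamma$ is valid for all $\lambda\ge1$. Let $\lambda>\max\{1,2\Gamma/(\kappa\mu)\}$. We show by induction that $\rho_k=\rho_0$ and $(y_k,z_k)\in\mathcal L_\eta$.

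While $\rho_k=\rho_0$, the penalized objective of the run is $\lambda f_\rho$. So (6) gives $(y_{k+1},z_{k+1})\in\mathcal L_\eta$. Then $\|z_{k+1}\|<\sqrt{\gamma_1}\,\zeta<\gamma_1\|z_0\|$, and (4) fails.

The vector $x=\tilde x_k/\lambda$ satisfies $Ax=b$ and $\rho e-x=\tilde u_k/\lambda$, and it vanishes at some index of $\operatorname{supp}x_\rho$. If (5)(i) held, then (7) and (8) would give

$$\kappa\mu\le\kappa\|x-x_\rho\|_\infty\le\Gamma/\lambda+\eta<\kappa\mu.$$

Thus (5) fails as well, and $\rho_{k+1}=\rho_0$. ∎

The factor $\lambda$ is a change of units in the objective. It appears because $\gamma_2$ is an absolute tolerance.

The failure is not caused by poor centring. If $(D_\rho)$ has a unique solution, then $\mathcal U$ contains all strictly feasible points near it, so the run may start exactly on the central path. Nor does it depend on the precise form of (5). By (8), the proof applies to any test that requires the KKT residuals of some $(x,u)$, with $\operatorname{supp}x\subseteq Q$, to fall below a fixed tolerance.

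Theorem 3.2 shows that the relevant quantity is

$$N:=\max_{\rho>\rho_{\min}}|\operatorname{supp}x_\rho|.$$

It can be bounded below without reference to $c$.

**Proposition 3.3.** *Let (P)–(D) be regular.*

*(a) If $A$ is in general position, then $N\ge n-h$.*

*(b) If $A=[C,\,-C]$ with $C$ in general position, then $N\ge n/2-m+1$.*

*(c) If the columns of $A$ lie in an open half-space through the origin and $b=Ae$, then $N=n$.*

*Proof.* By minimality of $\rho_{\min}$, the point $b$ lies on the boundary of $\{Ax:0\le x\le\rho_{\min}e\}$. Let $d\neq0$ be an outer normal there, so that

$$b^Td=\rho_{\min}\sum_i\max\{(a^i)^Td,0\}.$$

Any $x$ with $Ax=b$ and $0\le x\le\rho_{\min}e$ then has $x^i=\rho_{\min}$ whenever $(a^i)^Td>0$. This applies to every limit point of $x_\rho$ as $\rho\downarrow\rho_{\min}$. Hence $N\ge|\{i:(a^i)^Td>0\}|$.

In case (a), the columns orthogonal to $d$ are independent. A small perturbation of $-d$ therefore shows that $|\{i:(a^i)^Td\le0\}|\le h$. In case (b), all but at most $m-1$ of the $n/2$ pairs of opposite columns contribute an index.

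In case (c), take $d'$ with $A^Td'>0$. Every feasible $x$ satisfies $(A^Td')^T(x-e)=0$. Thus $\rho_{\min}=1$, and $x_\rho\to e$ as $\rho\downarrow1$. ∎

For any $n>m\ge1$, generic unit columns in an open half-space, with $b=Ae$ and generic $c$, give a regular problem. So the extreme case $N=n$ occurs in every dimension, even with normalized constraints.

### 3.2 Failure from the published initial point

The initialization in [3, Section 5.2] is as follows. Put

$$y_0=(AA^T)^{-1}Ac,\qquad \hat s=c-A^Ty_0,\qquad \hat x=A^T(AA^T)^{-1}b.$$

Let $\delta_x=\max\{0,-\frac32\min_i\hat x^i\}$ and $x'=\hat x+\delta_xe$, and define $\delta_s$ and $s'$ from $\hat s$ in the same way. Then

$$x_0=x'+\frac{x'^Ts'}{2e^Tx'}e,\quad z_0=\Big(\delta_s+\frac{x'^Ts'}{2e^Ts'}\Big)e,\quad u_0^i=\frac{x_0^Ts_0}{nz_0^i},\quad\rho_0=\|x_0+u_0\|_\infty. \tag{10}$$

For $n\ge2$ and $\epsilon,L>0$, the following problem in one variable is regular:

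$$\max\ Ly\quad\text{s.t. } y\le0,\qquad \epsilon i\,y\le-L\quad(i=2,\dots,n). \tag{11}$$

**Theorem 3.4.** *Fix $n\ge2$ and any values of the parameters. There is a constant $C'$ such that the following holds for all small $\epsilon$ and all $L\ge L_0(\epsilon)$. Every run on (11) started from (10) performs at least $\log_\sigma(1/\epsilon)-C'$ iterations with $Q_k=\mathbf n$ before the violation of any of the constraints $2,\dots,n$ drops below $L/2$.*

*In particular, for such $\epsilon$ and $L$, a run with $|Q_k|<n$ for all $k$ violates $n-1$ constraints by at least $L/2$ at every iteration.*

*Proof.* Each initial quantity is $L$ times a function of $\epsilon$ that is continuous at $0$. For $\epsilon=0$ and $L=1$,

$$y_0=0,\quad x'=e_1,\quad \delta_s=\tfrac32,\quad s'=[\tfrac32;\tfrac12;\cdots;\tfrac12],\quad x_0^1=\tfrac74.$$

Thus $\rho_0\ge\frac32L$ and $\|z_0\|\ge L$ for small $\epsilon$. As in [3, Lemma 3.2], define

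$$\nu_k:=\frac{\rho_ke^Tz_k-Ly_k}{\rho_k-L}=e^Tz_k+\frac{L(e^Tz_k-y_k)}{\rho_k-L}.$$

Choose $C\ge n$ such that $\rho_0\le CL$ and $\nu_0\le CL$ for all small $\epsilon$ and all $L$.

By (6), the update of $(y,z)$ does not increase $\nu$. Since $e^Tz-y\ge s^1>0$, neither does an increase of $\rho$. Hence $\nu_k\le CL$, and the two expressions for $\nu_k$ give

$$\|z_k\|\le CL,\qquad y_k\ge-C\rho_k.$$

The first bound shows that (4) fails whenever $\rho_k>\underline\rho:=C^2L\max\{1,1/\gamma_1\}$. The second shows that, while $\rho_k\le\bar\rho:=L/(2nC\epsilon)$,

$$z_k^i>\epsilon i\,y_k+L\ge L/2\qquad(i\ge2). \tag{12}$$

For $L\ge\chi$, Lemma 2.1 applies with $\Theta=\sqrt{2n}$, and $\Gamma$ does not depend on $L$. Take $L^2>2\Gamma$. Suppose that (5)(i) holds at an iteration with $\rho_k\le\bar\rho$. By (7) and (12), $|\tilde u_k^i|\le2\Gamma/L<\rho_k$ for $i\ge2$, so $0<\tilde x_k^i<2\rho_k$ for these $i$. Consequently,

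$$\tilde x_k^1=L-\epsilon\sum_{i\ge2}i\,\tilde x_k^i>L-2\epsilon n^2\bar\rho\ge0.$$

All components of $\tilde x_k$ are nonzero, so $Q_k=\mathbf n$.

By (12), no violation drops below $L/2$ until $\rho_k>\bar\rho$. To get there, the run must leave each value $\rho_0\sigma^j$ in $(\underline\rho,\bar\rho]$, and it can do so only at an iteration with $Q_k=\mathbf n$. There are at least $\log_\sigma(\bar\rho/\underline\rho)-1=\log_\sigma(1/\epsilon)-C'$ such values. ∎

## 4. Affine scaling with the most-active rule

### 4.1 Algorithm statement

The failures in Section 3 occur because $\rho$ remains too small. We now show that a specific member of the framework also fails when $\rho$ is large. This member adapts the primal–dual affine-scaling method of [12] to $(D_\rho)$. Throughout this section, $A$ is in general position.

**Iteration IrPDAS**

*Additional parameters:* $\beta\in(0,1)$, $0<\underline x\le\chi$, and an integer $M$ with $m\le M\le n$.

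Perform Iteration IrPDIP with the following choices.

(a) $Q$ indexes $M$ smallest components of $s$, and $\Delta=\Delta_a$.

(b) $t=\min\{1,\max\{\beta\bar t,\ \bar t-\|\Delta_a\|\}\}$, where $\bar t\in(0,\infty]$ is the largest step that keeps $s,z\ge0$.

(c) With $\varphi:=\min\{\underline x,\ \|\Delta_a\|^2+\|\min\{[\tilde x;\tilde u],0\}\|^2\}$, set $u_+^i=\max\{\tilde u^i,\varphi\}$ for all $i$ and $x_+^i=\max\{\tilde x^i,\varphi\}$ for $i\in Q$. For $i\notin Q$, take any $x_+^i\in[\varphi,\chi]$.

These choices fit the framework with $\tau=\alpha=1$ and the maximum norm in (3).

In the $\ell_\infty$ version [3, Section 3.4], $z$ and $u$ are scalars. The relaxed problem is to maximize $b^Ty-\rho z$ subject to $s:=c-A^Ty+ze\ge0$ and $z\ge0$, and the second equation in (1) becomes $e^T\tilde x+\tilde u=\rho$.

### 4.2 A sufficient size

The following upper bound combines the reasoning of [12] with that of [3, Theorem 4.3].

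**Proposition 4.1.** *Let (P)–(D) be regular, with $A$ in general position. If $M\ge h$, then from every starting point IrPDAS converges to some $(y_*,0)$ with $y_*$ optimal for (D). The same holds for the $\ell_\infty$ version with $M\ge m+1$, provided the active constraint gradients of its relaxed problem are independent at every feasible point.*

*Proof.* Under strict feasibility, every run of IrPDIP has $\rho_k$ eventually equal to a constant $\rho$, and $(y_k,z_k)$ converges to some $(y_*,z_*)$ [3, Proposition 3.5]. By Lemma 2.1, all multipliers are bounded.

Let $y^\circ$ be strictly feasible for (D). If $s_*^i=0$, then $(a^i)^T(y_*-y^\circ)>0$, so there are at most $h$ such indices. They eventually all belong to $Q_k$, and the omitted slacks are bounded away from zero.

Suppose that $\varphi_k$ is bounded away from zero. Then so are $x_k$ and $u_k$. By (2), the ratios $|\Delta s_a^i|/s^i$ for $i\in Q_k$, and $|\Delta z_a^i|/z^i$ for all $i$, are bounded. Hence $\Delta_{a,k}$ is bounded and $t_k$ is bounded away from zero. Convergence of the iterates now forces $\Delta_{a,k}\to0$, so $S_k\tilde x_k\to0$ and $Z_k\tilde u_k\to0$.

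Since $x\mapsto(Ax,S_*x,Z_*x)$ is injective, $[\tilde x_k;\tilde u_k]$ converges. Its limit has a negative component, because $\varphi_k\not\to0$. The corresponding slack tends to zero by complementarity, yet by (2) it is eventually increasing. This is a contradiction.

Therefore $\varphi_k\to0$ on a subsequence. Along it, the limit points of $[\tilde x_k;\tilde u_k]$ are nonnegative and complementary, so $(y_*,z_*)$ solves $(D_\rho)$. Conditions (5)(i) and (ii) eventually hold on this subsequence, so (iii) must fail. Thus $\tilde u_k\ge\min\{\gamma_4,\rho\}e$ there, which gives $z_*=0$. It follows that $y_*$ solves (D).

For the $\ell_\infty$ version, the facts in the first paragraph are given in [3, Section 3.4]. The independence assumption shows that at most $m+1$ slacks vanish in the limit and that the limiting multipliers are unique. The rest of the argument is the same. ∎

### 4.3 Blocking cycles

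We will construct runs in which $K=M+1$ violated constraints take turns at being omitted, and the omitted one always blocks the step. Far from the feasible set, the multipliers of these constraints approximately follow a cyclic projection method for an inconsistent linear system. Such methods are known to have limit cycles [1,11]. We need to compute the cycle and determine a sign along it.

Take an ordered list of $K\ge m+1$ columns, relabelled $a^1,\dots,a^K$, and a vector $d$ with $g^i:=(a^i)^Td>0$ for $i\le K$. Define

$$B_i:=\frac{a^i(a^i)^T}{g^i},\qquad H_j:=\sum_{i\le j}B_i,\qquad H:=H_K,\qquad F:=\sum_{i<l}B_iH^{-1}B_l.$$

By general position, each $H-B_i$ is positive definite, so $\ell_i:=(a^i)^TH^{-1}a^i/g^i<1$. Therefore

$$F+F^T=H-\sum_iB_iH^{-1}B_i=\sum_i(1-\ell_i)B_i$$

is positive definite, and $\Lambda:=F^{-1}b$ exists. We call the list, together with $d$, a *blocking cycle of length $K$* if

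$$(a^j)^T\Lambda>0\qquad(j=1,\dots,K). \tag{13}$$

This condition does not involve $c$.

For $j\le K$ and $\xi\in\mathbb R^K$, consider the following linear system in $(\xi',w,\pi)$:

$$g^i(\xi'^i-\xi^i)=(a^i)^Tw\ \ (i\ne j),\qquad \xi'^j=0,\qquad\sum_{i\le K}a^i\xi'^i=b,\qquad\pi=g^j\xi^j+(a^j)^Tw. \tag{14}$$

It is nonsingular because $H-B_j$ is. Write $T_j(\xi):=\xi'$ and $\pi_j(\xi):=\pi$. In the norm $\|\xi\|_g^2:=\sum g^i(\xi^i)^2$, the map $T_j$ is the orthogonal projection onto $\{\xi:\xi^j=0,\ \sum a^i\xi^i=b\}$. Let $j(k):=1+(k\bmod K)$.

**Lemma 4.2.** *For a blocking cycle there exist $\bar\xi_0\in\mathbb R^K$ and $\epsilon,\pi_*,C_1>0$ with the following property. If*

$$\|\xi_0-\bar\xi_0\|_g\le\epsilon\quad\text{and}\quad\|\xi_{l+1}-T_{j(l)}(\xi_l)\|_g\le\epsilon\ \ (0\le l<k),$$

*then $\|\xi_k\|_\infty\le C_1$ and $\pi_{j(k)}(\xi_k)\ge2\pi_*$.*

*Proof.* For $j=0,\dots,K$, set

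$$\bar\xi_j^i:=\frac1{g^i}(a^i)^T\big(H^{-1}(H_j-H_i)+\mathbf 1_{\{i>j\}}I\big)\Lambda.$$

Then $\bar\xi_K=\bar\xi_0$, $\bar\xi_j^j=0$ for $j\ge1$, and

$$\sum_ia^i\bar\xi_0^i=\sum_iB_iH^{-1}(H-H_i)\Lambda=F\Lambda=b.$$

With $w=H^{-1}B_j\Lambda$, we have

$$g^i(\bar\xi_j^i-\bar\xi_{j-1}^i)=(a^i)^Tw-\mathbf 1_{\{i=j\}}(a^j)^T\Lambda.$$

Multiplying by $a^i/g^i$ and summing over $i$ gives $Hw-B_j\Lambda=0$ on the right. Hence $\sum_ia^i\bar\xi_j^i=b$ for every $j$. Comparison with (14) now yields

$$T_j(\bar\xi_{j-1})=\bar\xi_j,\qquad\pi_j(\bar\xi_{j-1})=(a^j)^T\Lambda>0.$$

The linear parts $P_j$ of the $T_j$ are orthogonal projections whose ranges intersect in $\{0\}$. A vector whose norm is preserved by $P_K\cdots P_1$ is fixed by each factor, so $q:=\|P_K\cdots P_1\|_g<1$. Summing the errors over complete cycles and the last partial cycle gives

$$\|\xi_k-\bar\xi_{j(k)-1}\|_g\le\Big(1+K+\frac K{1-q}\Big)\epsilon.$$

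Take $\pi_*=\frac13\min_j(a^j)^T\Lambda$ and $\epsilon$ small enough. ∎

**Theorem 4.3.** *Let $A$ be in general position and $\gamma_1>1$, and suppose there is a blocking cycle of length $M+1$. For every sufficiently large $\rho_0$, there is a nonempty open set of starting points $(y_0,z_0,x_0,u_0)$ from which IrPDAS jams: $\rho_k=\rho_0$ for all $k$, $\sum_kt_k<\infty$, and $y_k$ converges to a point that violates all $M+1$ constraints of the cycle.*

*Proof.* Write $\rho=\rho_0$, $K=M+1$, $V=\{1,\dots,K\}$ and $\xi:=\rho e-u^V$. We choose $\rho$, then a large $R$, then a small $\eta$. Call a state *admissible* if

$$\|y-Rd\|\le2,\qquad 0<s^i\le1\ \ (i\in V),\qquad 2\le s^i,z^i\le R^2\ \ (i\notin V),$$

$$x\ge\underline x\,e,\qquad u\ge\tfrac12\rho e,\qquad\|\xi\|_\infty\le C_1.$$

At such a state $Q=V\setminus\{j\}$, where $s^j$ is a largest slack in $V$.

*The direction.* Put $w:=(\rho/R)(y+\Delta y_a)$. For $i\in V$, substitute $\tilde u^i=u^i+\xi^i-\tilde x^i$ and $(a^i)^Ty=z^i+c^i-s^i$ into (2). This gives the exact equations

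$$\frac{\rho z^i}{Ru^i}(\tilde x^i-\xi^i)+\frac\rho R\Big(c^i-s^i+\frac{s^i}{x^i}\tilde x^i\Big)=(a^i)^Tw\qquad(i\in Q),$$

$$-\frac\rho R\Delta s_a^j=\frac{\rho z^j}{Ru^j}\xi^j+(a^j)^Tw-\frac\rho R(c^j-s^j),$$

together with $\tilde x^j=0$ and $\sum_{i\in V}a^i\tilde x^i=b$.

As $\rho\to\infty$ and $R/\rho\to\infty$, we have $\rho z^i/(Ru^i)\to g^i$ uniformly over admissible states. So this linear system tends uniformly to the nonsingular system (14). For every sufficiently large $\rho>2\max\{C_1,\underline x\}$, and all sufficiently large $R$, every admissible state therefore satisfies

$$\|\tilde x^V-T_j(\xi)\|_g\le\epsilon,\qquad\Big|\frac\rho R\Delta s_a^j+\pi_j(\xi)\Big|\le\pi_*. \tag{15}$$

We also have $|\Delta z_a^j|=\rho z^j/u^j\ge z^j/2$, and $z^j=Rg^j+O(1)$. Fix $R\ge\rho/\pi_*$ so large that, at every admissible state, each constraint in $V$ is violated by at least 1 and

$$\|\Delta_a\|>\max\{1,\sqrt{\underline x},\gamma_2/\rho\},\qquad\|z\|+1<\gamma_1\|z\|. \tag{16}$$

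In particular, $\varphi=\underline x$ and (5)(i) fails. Since $\tilde x$ and $w$ are bounded over admissible states, there is a $C_2\ge1$ such that, at all of them,

$$\|[\Delta_a;\Delta s_a]\|\le C_2,\qquad|\Delta s_a^i|\le C_2s^i\quad(i\in Q). \tag{17}$$

*The starting points.* Let $r:=(1-\beta)^{1/K}$, and choose $\eta>0$ with

$$\frac{C_2\eta}{1-r}<\min\Big\{\frac12,\frac{|\log r|}8\Big\}. \tag{18}$$

Require

$$\|y_0-Rd\|<1,\qquad \eta r^{i+1/4}<s_0^i<\eta r^{i-1/4}\ \ (i\in V),\qquad 3<s_0^i,z_0^i<R^2-1\ \ (i\notin V),$$

and also $x_0>\underline x\,e$, $u_0>\frac12\rho e$ and $\|\xi_0-\bar\xi_0\|_g<\epsilon$. For large $R$, these conditions define a nonempty open set of admissible states.

*The induction.* We claim that the following hold at every iteration $k$:

1. The state is admissible and $\rho_k=\rho$.
2. The sequence $\xi_0,\dots,\xi_k$ satisfies the hypothesis of Lemma 4.2.
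3. For $l=k+1,\dots,k+K$, the index $i\in V$ with $i\equiv l\pmod K$ satisfies $\eta r^{l+1/2}<s_k^i<\eta r^{l-1/2}$.

They hold for $k=0$. Assume them up to $k$. By claim 3, the omitted index is $j=j(k)$, and $s_k^j<\eta r^k$. Lemma 4.2 and (15) give $\Delta s_a^j\le-R\pi_*/\rho\le-1$. Thus $s^j$ reaches zero at a step smaller than $\eta r^k$.

By (17), no other component of $s$ or $z$ reaches zero before the step $1/C_2>\eta$. So constraint $j$ determines $\bar t$, and $\bar t<1<\|\Delta_a\|$. It follows that

$$t_k=\beta\bar t<\eta r^k,\qquad s_{k+1}^j=(1-\beta)s_k^j=r^Ks_k^j.$$

By (17) and (18), the total displacement of $[y;z;s]$ through iteration $k$ is less than $\frac12$. Over the iterations at which $i\in Q$, the quantity $\log s^i$ changes by at most $2C_2\sum_{l\le k}t_l<\frac14|\log r|$ in total. This proves claim 3 for $k+1$, as well as the admissibility conditions on $y$, $s$ and $z$.

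By (15) and Lemma 4.2, $\|\tilde x^V\|_\infty\le C_1$. Hence $\tilde u\ge\frac12\rho e\ge\varphi e$, so $u_{k+1}=\tilde u$ and $\xi_{k+1}=\tilde x^V$. Also $x_{k+1}\ge\varphi e=\underline x\,e$. Finally, (4) fails by (16), because $\|z_{k+1}\|<\|z_0\|+1$. This proves claims 1 and 2 for $k+1$.

The steps are summable, so $y_k$ converges. Its limit violates each constraint in $V$ by at least 1. ∎

When $m=1$, $b>0$ and all $a^i=1$, we may take $d=1$. Then $F=(K-1)/2$, and (13) holds for every $K\ge2$. Thus, with $\gamma_1>1$, IrPDAS can jam on every problem $\max\{y:y\le c^i,\ i\in\mathbf n\}$, for every $M<n$ and every large $\rho_0$.

## 5. Randomly generated problems

We use the model of [3, Section 5.2]. The entries of $A$, $b$ and $y^\circ$ are independent standard normal variables. The vector $s^\circ$ is independent of them and uniform on $[0,1]^n$, and $c=A^Ty^\circ+s^\circ$. Let

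$$\omega_n:=\frac{m-1}2+\sqrt{\frac{(m+1)\,n\log n}2}.$$

**Lemma 5.1.** *Suppose $n>2\omega_n$. With probability at least $1-2n^{-2}$, we have $h\le n/2+\omega_n$, the problem is regular, $A$ is in general position, and the independence assumption for the $\ell_\infty$ version in Proposition 4.1 holds.*

*Proof.* General position and strict feasibility of (D) hold almost surely. So do both independence conditions, because $c$ has a density given $A$.

The maximum defining $h$ is attained in an open cell of the arrangement of hyperplanes $(a^i)^\perp$. The closure of that cell is a pointed cone. An extreme ray of it is orthogonal to exactly $m-1$ columns, and the other columns have the same signs on the ray as in the cell.

There are at most $2n^{m-1}$ rays orthogonal to $m-1$ columns. For each, the number of positive signs among the other columns is binomial with parameters $n-m+1$ and $\frac12$. By Hoeffding's inequality [4], it exceeds its mean by more than $\sqrt{(m+1)n\log n/2}$ with probability at most $n^{-(m+1)}$. A union bound gives the estimate on $h$.

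Finally, $h<n$ implies that every $d\ne0$ has $(a^i)^Td>0$ for some $i$, as in the proof of Proposition 3.3(a). The columns therefore span $\mathbb R^m$ positively. Writing $b-Ae$ as a nonnegative combination of them shows that (P) is strictly feasible. ∎

**Theorem 5.2.** *Let $\gamma_1>1$.*

*(a) Suppose $n/2-\omega_n>m$. With probability at least $1-2n^{-2}$, all of the following hold.*

- *$N\ge n/2-\omega_n$. Hence, with the scaling and starting points of Theorem 3.2, every run of the $\ell_1$ framework with $|Q_k|<n/2-\omega_n$ for all $k$ stays bounded away from feasibility.*
- *IrPDAS converges to a solution from every starting point, and for every positive scaling of $b$, if $M\ge n/2+\omega_n$.*
- *Its $\ell_\infty$ version does so if $M\ge m+1$.*

*(b) Fix $m$ and $\epsilon\in(0,\frac12)$, and let the columns be the first $n$ terms of one infinite independent sequence. Almost surely, for all large $n$, there is a blocking cycle of length $M+1$ for every $M$ with $m\le M\le(\frac12-\epsilon)n$. For each such $M$, IrPDAS jams on the unscaled problem as described in Theorem 4.3.*

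*Proof.* Part (a) follows from Lemma 5.1, Proposition 3.3(a), Theorem 3.2 and Proposition 4.1.

For (b), condition on $b$ and let $d=b/\|b\|$. Choose $\vartheta\in(0,1)$ so that the cone $\{a:a^Td\ge\vartheta\|a\|\}$ has Gaussian measure greater than $\frac12-\epsilon$. Almost surely, for large $n$, it contains more than $(\frac12-\epsilon)n+1$ of the first $n$ columns. List the columns that fall in the cone in order of appearance. We show that the first $K$ of them form a blocking cycle for all large $K$.

The corresponding matrices $B_i$ are independent and identically distributed, with $\|B_i\|\le\|a^i\|/\vartheta$. Their mean $\bar B$ is positive definite. By the symmetry of the cone about $d$,

$$\bar Bd=\mathbb E\,a^i=\kappa_0d\quad\text{for some }\kappa_0>0.$$

The strong law of large numbers gives $\max_{i\le K}\|H_i-i\bar B\|=o(K)$ and $\sum_{i\le K}\|B_i\|=O(K)$. Hence $H^{-1}(H-H_i)=(1-i/K)I+o(1)$ uniformly in $i$, and

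$$F=\sum_{i\le K}\Big(1-\frac iK\Big)B_i+o(K)=\frac1K\sum_{i<K}H_i+o(K)=\frac K2\bar B+o(K).$$

Therefore

$$\Lambda=\frac{2\|b\|}{\kappa_0K}\,(d+o(1)).$$

Once the error term has norm less than $\vartheta$, (13) holds for every column in the cone. So there is an almost surely finite $K_0$ such that all lengths from $K_0$ to $(\frac12-\epsilon)n+1$ occur.

It remains to treat each fixed length $K\ge m+1$. Take any $K$ vectors $a^i$ in general position with $(a^i)^Td>0$, and let $F_0$ be their matrix $F$. Choose an invertible $W$ with $WF_0d=b$. Replace $a^i$ by $Wa^i$ and $d$ by $W^{-T}d$. This preserves each $g^i$, and gives $F=WF_0W^T$ and $\Lambda=W^{-T}d$. Thus $(Wa^i)^T\Lambda=g^i>0$, and the new list is a blocking cycle for $b$.

All the conditions involved are open, so the blocking cycles of length $K$ contain a nonempty open set of $K$-tuples. Almost surely, some block of $K$ consecutive columns falls in this set. This holds for all $K$ simultaneously, so the finitely many lengths below $K_0$ also occur once $n$ is large. ∎

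For the dimensions tested in [3], $m=100$ and $n=20{,}000$, we have $\omega_n<3213$. With probability at least $1-5\times10^{-9}$, an $\ell_1$ algorithm with $\gamma_1>1$ that converges for all starts and all scalings of $b$ must therefore allow working sets of more than 6787 constraints. For the $\ell_\infty$ version of IrPDAS, 101 suffice. This does not conflict with the successful runs with 200 constraints reported in [3], which use one scaling and one initialization.

## 6. Conclusions

The $\ell_1$ and $\ell_\infty$ versions of IrPDIP have the same guarantee on the penalty parameter, but they differ greatly in how much constraint reduction they allow. For the $\ell_1$ version, convergence from all starts and at all scalings requires all $n$ constraints in the worst case, and asymptotically half of them on Gaussian problems. For the $\ell_\infty$ version of affine scaling, $m+1$ suffice on generic strictly feasible problems.

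The bounds of Section 3 cover every member of the $\ell_1$ framework, including IrMPC. Jamming at large penalty values is proved only for affine scaling, and we do not know whether Mehrotra's corrector prevents it. The results also do not rule out an $\ell_1$ method outside the framework, such as one that retains the omitted violated constraints as linear terms in the objective.
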